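# Distributed Dynamic Programming for Discrete-Time Stochastic Control: A Short Proof by Rounding the State

Claude

*Autonomous unpublished manuscript*

## Abstract

McEneaney's idempotent distributed dynamic programming principle represents the value function of a finite-horizon, discrete-time stochastic control problem as an infimum of functions generated by an explicit backward recursion. We give a short proof, for independent disturbances and Borel data which are bounded and equicontinuous in the state on bounded sets. The idea is to round the next state to a grid, so that only finitely many near-minimizers need to be chosen. No covering of the disturbance space and no continuity in the disturbance are required. The same choice proves the ordinary dynamic programming principle. We also correct the distance on the index spaces, which must be truncated if they are to be separable in general.

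## 1 Introduction

Min-plus methods store a value function as a pointwise infimum of elementary functions, such as quadratic forms, and propagate those functions backward in time. In a stochastic problem, the infimum then appears inside an expectation. McEneaney [7] showed that it can be brought outside, provided each index is replaced by a map from disturbances to indices. The resulting recursion is the idempotent distributed dynamic programming principle (IDDPP). It was applied to time-discretized diffusions in [8], and combined with simulation in [1].

The proof in [7] has four parts. An interchange theorem is obtained by covering the disturbance space with balls and making them disjoint (Theorem 3.1 there). Continuity in the state is converted into continuity in the disturbance (Lemma 4.1). The hypotheses of the interchange theorem are then verified for one step (Theorem 4.2), and shown to persist (Theorem 4.3). The ordinary dynamic programming principle (DPP) is quoted without proof.

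The shortest direct proof of the interchange that we have found in this literature is that of Akian and Fodjo [1, Theorem 4], for Euclidean disturbances. It also uses continuity in the disturbance, a countable subcover and a disjoint refinement. For general interchange theorems, see [4], [5] and [9, Theorem 14.60]. For integrals, these either use the theory of normal integrands or produce an essential infimum, which must still be identified with the pointwise one.

Here we use the fact that the function being minimized depends on the disturbance only through the next state, which lies in a ball of $\mathbb R^n$. After rounding, that state takes finitely many values, and finitely many choices pose no measurability problem. The covering argument and the transfer of continuity both disappear. Because the choice is a function of the state, it also supplies a nearly optimal feedback, and hence the DPP. Persistence of the bounds and equicontinuity takes one application of bounded convergence.

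The ingredients have precedents. Choosing the best index at the next state is familiar from partially observed problems [6], [10], and occurs in Algorithm 1 of [1]. State grids [2] and verification arguments [3] are classical. The three-term estimate in Lemma 3.1 is the one used on the disturbance space in [1], and is close to that of [7]. Our contribution is the shorter proof obtained by making this estimate on a state grid.

We prove Theorems 4.2 and 4.3 of [7] and their iteration, under weaker assumptions, with one necessary correction. For the distance printed in Theorem 4.3 there, the separability assertion can fail, so we truncate the integrand at $1$. The representation, bounds and equicontinuity hold with either distance. The auxiliary Theorem 3.1 of [7] is neither used nor reproved. Only textbook measure theory is assumed.

Section 2 describes the problem. Section 3 contains the rounding argument, and Section 4 the IDDPP. Quadratic and affine forms are treated in Section 5. The examples in Section 6 explain the differences from [7].

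## 2 Problem Definition and Dynamic Program

Let $A\doteq U\times\mathcal M$, where $U\subseteq\mathbb R^k$ is nonempty and $\mathcal M$ is a nonempty finite metric space. We write the two controls together as $a=(u,m)$, and let $d_A$ be the sum of the two distances. For $0\le s\le T$, the dynamics are

$$\xi_{t+1}=f(\xi_t,a_t,w_t),\qquad \xi_s=x\in\mathbb R^n. \tag{1}$$

The probability space is a product, with one factor for each time. The disturbance $w_t$ is a function of factor $t$, and has law $p_t$ on a separable metric space $W$. A control is admissible if each $a_t$ is a measurable function of factors $s,\dots,t-1$. In particular, $(\xi_t,a_t)$ is independent of $w_t$. The payoff and value are

$$J(s,x,a_\cdot)\doteq\mathbf E\Big[\sum_{t=s}^{T-1}l_t(\xi_t,a_t,w_t)+\inf_{z\in Z_T}g_T(\xi_T,z)\Big],\qquad V_s(x)\doteq\inf_{a_\cdot}J(s,x,a_\cdot), \tag{2}$$

where $Z_T$ is a nonempty separable metric space.

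Let $B_R$ be the closed ball of radius $R$ about the origin. Given a set $I$, call a real- or vector-valued function $G$ on $\mathbb R^n\times I$ *regular* if, for every $R$, it is bounded on $B_R\times I$ and

$$\rho_R(\delta)\doteq\sup\big\{|G(x,i)-G(y,i)| : x,y\in B_R,\ |x-y|\le\delta,\ i\in I\big\}\to0\quad\text{as }\delta\downarrow0 .$$

The last condition is equivalent to

$$G(x_j,i_j)-G(y_j,i_j)\to0\quad\text{whenever } x_j,y_j\in B_R,\ \ x_j-y_j\to0,\ \ i_j\in I. \tag{3}$$

We assume the following.

**(H.1)** The functions $f$ and $l_t$ are Borel, and bounded on $B_R\times A\times W$ for every $R$.

**(H.2)** For each fixed $w$, the functions $f(\cdot,\cdot,w)$ and $l_t(\cdot,\cdot,w)$ are regular on $\mathbb R^n\times A$.

**(H.3)** The function $g_T$ is Borel and regular on $\mathbb R^n\times Z_T$.

These follow from the assumptions of [7]. The bounds in (H.1) are (A.2) and (A.3) there, and the regularity in (H.3) is (A.5) and (A.6). Condition (H.2) uses only the case $w=\bar w$ of (A.1) and (A.4).

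For continuous $v:\mathbb R^n\to\mathbb R$, set

$$Q_tv(x,a)\doteq\int_W\big[l_t(x,a,w)+v(f(x,a,w))\big]\,dp_t(w).$$

This is bounded on each $B_R\times A$, and is Borel by Fubini's theorem. The DPP reads as follows.

**Theorem 2.1** *Under (H.1)–(H.3), each $V_t$ is continuous, and $V_t(x)=\inf_{a\in A}Q_tV_{t+1}(x,a)$ for all $t<T$ and $x\in\mathbb R^n$.*

This will be proved together with the IDDPP, and is not used before then.

## 3 Min-Plus Distributive Property

Call a map *simple* if it takes finitely many values, each on a Borel set.

**Lemma 3.1** *Let $Z$ be a nonempty set, let $g:\mathbb R^n\times Z\to\mathbb R$ be regular, and put $v\doteq\inf_{z\in Z}g(\cdot,z)$. Then $v$ is finite and continuous. For any $R,\varepsilon>0$, there is a simple map $\sigma:\mathbb R^n\to Z$ such that*

$$g(y,\sigma(y))\le v(y)+\varepsilon\qquad\forall y\in B_R .$$

PROOF. On $B_R$, the bound and the modulus $\rho_R$ of $g$ pass to the infimum $v$. Take $\delta>0$ with $\rho_R(\delta)\le\varepsilon/3$. Let $[y]$ be obtained by rounding each coordinate of $y$ toward zero to a multiple of $\delta/\sqrt n$. This is a simple map of $B_R$ into itself, and $|y-[y]|\le\delta$.

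For each of its finitely many values $q$, choose $z_q$ with $g(q,z_q)\le v(q)+\varepsilon/3$. Let $\sigma(y)\doteq z_{[y]}$ on $B_R$, and let $\sigma$ be constant elsewhere. For $y\in B_R$,

$$g(y,\sigma(y))\le g([y],\sigma(y))+\varepsilon/3\le v([y])+2\varepsilon/3\le v(y)+\varepsilon.\qquad\square$$

From here on, a *separable space* is a nonempty separable pseudometric space. For such a space $Z$, let $\widetilde Z$ be the set of Borel maps $W\to Z$. Recall that on a finite product of separable spaces, the Borel and product $\sigma$-algebras agree.

**Theorem 3.2** *Let $Z$ be a separable space, let $g:\mathbb R^n\times Z\to\mathbb R$ be Borel and regular, and put $v\doteq\inf_z g(\cdot,z)$. For any bounded Borel $F:W\to\mathbb R^n$ and any Borel probability measure $p$ on $W$,*

$$\int_W v(F(w))\,dp(w)=\inf_{\varphi\in\widetilde Z}\int_W g(F(w),\varphi(w))\,dp(w).$$

*The infimum is unchanged if only simple $\varphi$ are allowed.*

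PROOF. Since $v\le g(\cdot,z)$ for all $z$, no integral on the right is smaller than the left side. Take $\sigma$ from Lemma 3.1 with $B_R\supseteq F(W)$. The simple map $\varphi=\sigma\circ F$ comes within $\varepsilon$ of the left side. $\square$

## 4 Distributed Dynamic Programming

Assume (H.1)–(H.3) throughout this section. Suppose that

$$(Z_{t+1},d_{t+1})\text{ is a separable space, and } g_{t+1}:\mathbb R^n\times Z_{t+1}\to\mathbb R\text{ is Borel and regular.} \tag{4}$$

One step of the recursion of [7] is

$$Z_t\doteq A\times\widetilde Z_{t+1},\qquad g_t(x,(a,\varphi))\doteq\int_W H(x,a,w,\varphi(w))\,dp_t(w), \tag{5}$$

where

$$H(x,a,w,z)\doteq l_t(x,a,w)+g_{t+1}(f(x,a,w),z).$$

The function $H$ is Borel. It is bounded on $B_R\times A\times W\times Z_{t+1}$, since there $l_t$ is bounded and $f$ takes its values in a ball. Thus the integral exists. We give $Z_t$ the pseudometric

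$$d_t\big((a,\varphi),(a',\varphi')\big)\doteq d_A(a,a')+\int_W\min\{1,d_{t+1}(\varphi(w),\varphi'(w))\}\,dp_t(w). \tag{6}$$

Borel sets do not distinguish points at distance zero. One may therefore identify such points at each step, and obtain metric spaces with the same functions $g_t(\cdot,z)$.

We first treat a single step, and then show that (4) persists.

**Theorem 4.1** *Suppose (4) holds, and put $v_{t+1}\doteq\inf_z g_{t+1}(\cdot,z)$. Then*

$$\inf_{a\in A}Q_tv_{t+1}(x,a)=\inf_{(a,\varphi)\in Z_t}g_t(x,(a,\varphi))\qquad\forall x\in\mathbb R^n,$$

*and simple $\varphi$ suffice on the right.*

PROOF. Apply Theorem 3.2 to $F=f(x,a,\cdot)$, add the expected running cost, and take the infimum over $a$. $\square$

**Theorem 4.2** *If (4) holds, then $g_t$ is regular.*

PROOF. The bound on $H$ bounds $g_t$ on $B_R\times Z_t$. Let $x_j,y_j\in B_R$ with $x_j-y_j\to0$, and let $(a_j,\varphi_j)\in Z_t$. For fixed $w$, apply (3) to $l_t$ and $f$, and then to $g_{t+1}$. This gives

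$$H(x_j,a_j,w,\varphi_j(w))-H(y_j,a_j,w,\varphi_j(w))\to0 .$$

By bounded convergence, the integrals tend to zero, which is (3) for $g_t$. $\square$

The rest of (4) consists of two routine facts about convergence in measure. In [7], the first is quoted and the second is implicit.

**Lemma 4.3** *If (4) holds, then $Z_t$ is separable and $g_t$ is Borel.*

PROOF. Give $\widetilde Z_{t+1}$ the integral distance in (6), and let $z_1,z_2,\dots$ be dense in $Z_{t+1}$. Replace $\varphi(w)$ by the first nearest point among $z_1,\dots,z_N$. By bounded convergence, the resulting simple maps tend to $\varphi$. Their level sets can be approximated in measure by partitions from the countable algebra generated by a countable base of $W$. Hence the countably many simple maps with values among the $z_i$ and level sets in that algebra are dense. As $A$ is separable, so is $Z_t$.

We claim that $(x,a,\varphi)\mapsto\int_W h(x,a,w,\varphi(w))\,dp_t(w)$ is Borel for every bounded Borel $h$. By the functional monotone class theorem, it suffices to consider $h=\mathbf 1_C(x,a)\mathbf 1_E(w)\mathbf 1_K(z)$, with $C,E$ Borel and $K$ closed and nonempty. The integral is then

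$$\mathbf 1_C(x,a)\lim_{N\to\infty}\int_E\max\{0,\,1-N\,d_{t+1}(\varphi(w),K)\}\,dp_t(w).$$

The $N$th integral is $N$-Lipschitz in $\varphi$, which proves the claim. Apply it to $h=\mathbf 1_{B_R}(x)H$, and let $R\to\infty$. $\square$

We can now state the IDDPP. Let $Z_T^0\doteq Z_T$, and let $Z_t^0\subseteq Z_t$ consist of the pairs $(a,\varphi)$ with $\varphi$ a simple map into $Z_{t+1}^0$. These indices are finitely branching decision trees.

**Theorem 4.4 (IDDPP)** *Assume (H.1)–(H.3). Starting from $(Z_T,g_T)$, the recursion (5), (6) produces separable spaces $Z_t$ and regular Borel functions $g_t$, and*

$$V_t(x)=\inf_{z\in Z_t}g_t(x,z)=\inf_{z\in Z_t^0}g_t(x,z)\qquad\forall x\in\mathbb R^n,\ 0\le t\le T. \tag{7}$$

*More generally, if any pair $(Z_{t+1},g_{t+1})$ satisfies (4) and has infimum $V_{t+1}$, then one step gives a pair which satisfies (4) at time $t$ and has infimum $V_t$.*

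PROOF OF THEOREMS 2.1 AND 4.4. By Theorem 4.2 and Lemma 4.3, condition (4) holds at every time. The functions $v_t\doteq\inf_{z\in Z_t}g_t(\cdot,z)$ are therefore continuous, and Theorem 4.1 gives

$$v_t(y)=\inf_{a\in A}Q_tv_{t+1}(y,a). \tag{8}$$

Applying Theorem 4.1 to the subspaces $Z_{t+1}^0$ shows, by backward induction, that the infimum over $Z_t^0$ is also $v_t$.

To identify $v_s$ with $V_s$, fix $s$ and $x$. By (H.1), a single ball $B_R$ contains $\xi_s,\dots,\xi_T$ for all controls and sample paths. Since $w_t$ is independent of $(\xi_t,a_t)$,

$$\mathbf E\big[l_t(\xi_t,a_t,w_t)+v_{t+1}(\xi_{t+1})\big]=\mathbf E\big[Q_tv_{t+1}(\xi_t,a_t)\big].$$

Subtracting $\mathbf E[v_t(\xi_t)]$ and summing, we find that for every admissible control,

$$J(s,x,a_\cdot)-v_s(x)=\sum_{t=s}^{T-1}\mathbf E\big[Q_tv_{t+1}(\xi_t,a_t)-v_t(\xi_t)\big]. \tag{9}$$

Each term is nonnegative by (8), so $V_s(x)\ge v_s(x)$.

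For the reverse inequality, let $\sigma_t$ be the map given by Lemma 3.1 for $g_t$, and let $\alpha_t$ be its $A$-component. Since $v_{t+1}\le g_{t+1}(\cdot,z)$ for all $z$,

$$Q_tv_{t+1}(y,\alpha_t(y))\le g_t(y,\sigma_t(y))\le v_t(y)+\varepsilon\qquad\forall y\in B_R .$$

The feedback $a_t=\alpha_t(\xi_t)$ is admissible, and makes every term of (9) at most $\varepsilon$. Hence $V_s=v_s$. This proves (7), and (8) becomes Theorem 2.1.

The final assertion now follows from Theorems 2.1, 4.1 and 4.2 and Lemma 4.3. $\square$

## 5 Quadratic and Affine Forms

In addition to (H.1)–(H.3), suppose that $f$ is affine in $x$, and that $l_t$ and $g_T$ are polynomials in $x$ of degree at most $r$, where $r=1$ or $2$. Then every $g_t(\cdot,z)$ is such a polynomial.

Indeed, if this holds at time $t+1$, then the integrand in (5) is such a polynomial for each $w$. Its coefficients are fixed linear combinations of its values at finitely many points. They are therefore bounded and Borel in $w$, and can be integrated term by term. Thus (7) gives the affine and quadratic representations underlying the algorithms of [7].

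## 6 Simple Examples

These examples are not needed for the proof.

*The assumptions are strictly weaker.* Let $n=1$, $U=W=[0,1]$ and $f=x+\mathbf 1_{\{w\le u\}}$. This satisfies (H.1) and (H.2). Assumption (A.1) of [7] requires continuity in $w$, uniformly in $u$. Any two distinct disturbances give values of $f$ differing by $1$ for some $u$, so (A.1) fails for every separable metric on $W$.

*The modulus in the state may depend on the disturbance.* Let $n=1$, $W=\{1,2,\dots\}$ and $f=\sin(wx)$. This is allowed both here and in [7], but no modulus of continuity in $x$ serves for all $w$. Such a modulus is used in (40) and (41) of [7]. The proof of Theorem 4.2 above needs convergence only for each fixed $w$.

*The distance must be truncated.* Let $W=\{1,2,\dots\}$, $p_{T-1}(\{j\})=2^{-j}$ and $Z_T=\mathbb R$. For $S\subseteq W$, put $\varphi_S(j)\doteq2^j\mathbf 1_S(j)$. The untruncated distance of [7] gives

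$$\int_W|\varphi_S-\varphi_{S'}|\,dp_{T-1}=\#(S\triangle S').$$

This may be infinite, and is at least $1$ for $S\ne S'$. There are uncountably many sets $S$, so the space is not separable.

When $U$ and $Z_T$ are bounded, the truncated and untruncated distances are within constant factors at each step, and the correction is immaterial. In general, the untruncated distance dominates (6). By backward induction, the index sets built with it lie between $Z_t^0$ and $Z_t$. The representation (7) and the regularity of $g_t$ therefore hold for those sets as well.

## References

[1] M. Akian and E. Fodjo, *A probabilistic max-plus numerical method for solving stochastic control problems*, Proc. 55th IEEE Conf. on Decision and Control (2016); arXiv:1605.02816.

[2] D.P. Bertsekas, *Convergence of discretization procedures in dynamic programming*, IEEE Trans. Automatic Control, 20 (1975), 415–419.

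[3] D.P. Bertsekas and S.E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[4] J.-P. Chancelier, M. De Lara and B. Tran, *Minimization interchange theorem on posets*, arXiv:2107.05903 (2021).

[5] P. Dommel and A. Pichler, *Foundations of multistage stochastic programming*, arXiv:2102.07464 (2021).

[6] J. Hoey and P. Poupart, *Solving POMDPs with continuous or large discrete observation spaces*, Proc. International Joint Conf. on Artificial Intelligence (2005).

[7] W.M. McEneaney, *Distributed dynamic programming for discrete-time stochastic control, and idempotent algorithms*, manuscript, March 20, 2009. A journal version appeared in Automatica, 47 (2011). All numbering and comments above refer to the manuscript.

[8] W.M. McEneaney, H. Kaise and S.H. Han, *Idempotent method for continuous-time stochastic control and complexity attenuation*, Proc. 18th IFAC World Congress (2011), 3216–3221.

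[9] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[10] R.D. Smallwood and E.J. Sondik, *The optimal control of partially observable Markov processes over a finite horizon*, Operations Research, 21 (1973), 1071–1088.
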